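\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sc}{\mathcal{S}}

\title{Extreme superadditive games and extensions of\\ player-centered incomplete games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The extreme positive and monotonic extensions of a player-centered incomplete game are known explicitly, but the extreme superadditive ones are not. We determine how complicated they can be. Let $b_n=\binom{n}{\lfloor n/3\rfloor}$, which grows roughly like $1.89^n$. When the extreme zero-normalised superadditive games on $n$ players are written with coprime integers, the largest number of digits that occurs is $\Theta(b_n)$. The number of these games lies between $(2-o(1))^{2^n}$ and $(4+o(1))^{2^n}$. Both results also hold for the extreme rays of the set of superadditive extensions of a player-centered game on $n+1$ players. Finally, every polytope in the unit cube described by at most $cb_n$ equations $x+y=z$ in nonnegative variables, one of them fixed to $1$, is a projection of a face of such a set, for a game with integer worths. Here $c>0$ is an absolute constant, $n$ is large, and the order $b_n$ is optimal.
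\end{abstract}

\section{Introduction}

Superadditivity has been part of cooperative game theory since its foundation by von Neumann and Morgenstern~\cite{vNM}. It says that two disjoint coalitions lose nothing by merging, and in many applications it is the only assumption one is prepared to make. It is therefore also the basic assumption for \emph{incomplete games}, in which only some coalitions have a known worth. Such games go back to Willson~\cite{Willson}. Their superadditive extensions were studied by Masuya and Inuiguchi~\cite{MI}, and used by \'Uradn\'ik et al.~\cite{Uradnik} to decide which further worths should be acquired.

Geometrically, a class of games defined by homogeneous linear inequalities is a cone, and its extreme rays are the building blocks of the class. For balanced games these rays are listed in~\cite{GGM}. For convex games there is an extremality criterion~\cite{SK}, and the number of rays is doubly exponential~\cite{LPP}. The search for extreme superadditive games is older. Gurk~\cite{Gurk} and Griesmer~\cite{Griesmer} treated constant-sum games with five players or with three values, and further families appear in Rosenm\"uller's monograph~\cite{Rosenmuller}.

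\medskip

The same problem reappears in the work of \v{C}ern\'y and Grabisch~\cite{CG} on \emph{player-centered} incomplete games, where the known coalitions are those containing one fixed player. They found all extreme positive and all extreme monotonic extensions, and these are integer-valued whenever the known worths are. For superadditive extensions they observed that the recession cone does not depend on the known worths, and exhibited a few of its extreme rays. They then computed that it has $1$, $4$, $22$ and $3120$ extreme rays for two to five players. Its structure was left open.

This raises three questions. How many extreme superadditive games are there? How complicated can their worths be? Which polytopes can occur inside a set of superadditive extensions? Routine estimates place the logarithm of the number of extreme games between $\Omega(2^n/\sqrt n)$ and $O(n2^n)$, and bound the number of digits by $O(2^n)$. We know of no earlier bounds of matching order.

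We answer the three questions up to constant factors. Put $b_n=\binom{n}{\lfloor n/3\rfloor}$.
\begin{enumerate}
\item The binary logarithm of the number of extreme rays lies between $(1-o(1))2^n$ and $(2+o(1))2^n$. This holds for zero-normalised superadditive games on $n$ players, and for the recession cone of~\cite{CG} on $n+1$ players (Theorem~\ref{thm:count}).
\item In both cones, the largest number of digits in an extreme ray is $\Theta(b_n)$, which is exponentially smaller than the dimension. The upper bound also holds for denominators of extreme superadditive extensions of any incomplete game with integer worths. Its order is attained by a player-centered game (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item Faces of the sets of superadditive extensions of integer player-centered games represent all bounded systems of up to $cb_n$ additions, in the sense of Definition~\ref{def:addition}. The order $b_n$ is optimal (Theorem~\ref{thm:universal}).
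\end{enumerate}

The number $b_n$ arises because a superadditivity inequality splits the players into three groups, one of which has at most $n/3$ members. This observation is familiar from extremal set theory~\cite{Kleitman}. To show that it is the only obstruction, we use the hashing that Coppersmith and Winograd~\cite{CW} devised for matrix multiplication. Universality of the kind in the third result is known for three-way transportation polytopes~\cite{DO}. Embeddings into faces were recently applied to other polytopes of games by Grabisch and Tiwary~\cite{GT}.

\medskip

Section~\ref{sec:prelim} introduces the two cones and relates them. Section~\ref{sec:count} counts their extreme rays, and Section~\ref{sec:size} determines the size of these rays. Section~\ref{sec:faces} deals with faces of sets of extensions.

\section{Preliminaries}\label{sec:prelim}

The set $N$ has $n$ elements. We write $S\sqcup T$ for the union of disjoint sets and often omit braces around singletons. Let $q=\lfloor n/3\rfloor$, so that $b_n=\binom nq=\Theta\bigl((3/2^{2/3})^n/\sqrt n\bigr)$. The ratio $\binom n{s+1}/\binom ns$ is at least $2$ for $s<q$ and at most $2$ for $s\ge q$. Hence
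\begin{equation}\label{eq:binom}
\binom n{q+j}\le 2^jb_n\quad\text{for every integer }j,\qquad\text{and}\qquad b_{n+1}\le 3b_n.
\end{equation}

The \emph{denominator} of a rational vector $x$ is the least positive integer $D$ such that $Dx$ is integral. The \emph{height} of a rational ray is the largest absolute value of an entry of its generator with coprime integer entries. For a pointed rational cone $C$, we denote by $\rho(C)$ the number of its extreme rays and by $H(C)$ their largest height.

\subsection{Superadditive games}

A \emph{game} is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$, viewed as a vector indexed by nonempty coalitions. It is \emph{superadditive} if $w(S)+w(T)\le w(S\sqcup T)$ for all disjoint $S,T$. It is \emph{subadditive} if $-w$ is superadditive, and \emph{additive} if it is both. It is \emph{zero-normalised} if it vanishes on singletons. A superadditive game that is nonnegative on singletons is monotonic.

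\begin{definition}
We denote by $\Zc^n$ the cone of zero-normalised superadditive games on $N$, and by $\Rc^n$ the cone of nonnegative subadditive games on $N$.
\end{definition}

Both cones lie in the nonnegative orthant, so they are pointed. By adding the fictitious player $i$ of~\cite{vNM}, with $w(S\cup i)=w(N)-w(N\setminus S)$, one identifies $\Zc^n$ with the cone of zero-normalised constant-sum superadditive games on $n+1$ players. This preserves heights, so our results on $\Zc^n$ also apply to the extreme games of~\cite{Griesmer,Gurk}.

\begin{lemma}\label{lem:cones}
We have $\rho(\Zc^n)\le\rho(\Rc^n)$ and $H(\Rc^n)\le H(\Zc^{n+2})$.
\end{lemma}
\begin{proof}
Let $\pi(u)(S)=\sum_{j\in S}u(j)-u(S)$. This linear map sends $\Rc^n$ onto $\Zc^n$, since $w\in\Zc^n$ is the image of $S\mapsto w(N)|S|-w(S)$. Every extreme ray of the image is the image of an extreme ray, which gives the first inequality.

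Let $u$ generate an extreme ray of $\Rc^n$. Add players $a,b$, and extend $u$ to $\tilde u$ by giving worth $0$ to all coalitions that meet $\{a,b\}$. Then $\tilde u$ is subadditive, so $w=\pi(\tilde u)\in\Zc^{n+2}$. Moreover,
\begin{equation}\label{eq:recover}
u(S)=w(S\cup a)-w(S),\qquad S\subseteq N.
\end{equation}
Suppose $w=w_1+w_2$ in $\Zc^{n+2}$. Then $\tilde u=g_1+g_2$, where $g_1+w_1$ and $g_2+w_2$ are additive. We may choose the additive parts so that $g_1$, and hence $g_2$, vanishes on $\{a\}$, $\{b\}$ and all $\{a,j\}$ with $j\in N$. Each $g\in\{g_1,g_2\}$ is subadditive, so it satisfies with equality every inequality that is tight for $\tilde u$. In particular,
\[
g(S\cup a)+g(T\cup b)=g(S\cup T\cup\{a,b\})\qquad\text{for disjoint }S,T\subseteq N.
\]
Thus $g(S\cup a)=g(S\cup\{a,b\})=g(S\cup b)$, and this common value is additive in $S$. It vanishes on singletons, so it is zero. Consequently $g(S)\ge g(S\cup a)-g(a)=0$ for $S\subseteq N$.

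By extremality of $u$, the game $g_1$ is a multiple of $\tilde u$, and $w_1=\pi(g_1)$ is a multiple of $w$. So $w$ is extreme. If $w$ is scaled to coprime integers, then~\eqref{eq:recover} shows that $u$ is integral and $\max u\le\max w$.
\end{proof}

The next construction is the subadditive form of the lower game of~\cite{MI}; see also~\cite{BK}. Let $\Sc$ be a family of nonempty coalitions and let $f\colon\Sc\to[0,\Lambda]$. Set $f(S)=\Lambda$ for all other nonempty $S$, and define
\[
\bar f(S)\coloneqq\min\{f(S_1)+\dots+f(S_r)\mid S_1,\dots,S_r\text{ is a partition of }S\},\qquad\bar f(\emptyset)\coloneqq0.
\]

\begin{lemma}\label{lem:closure}
We have $\bar f\in\Rc^n$ and $\bar f\le\Lambda$. For fixed $\Sc$ and $\Lambda$, the game $\bar f$ is nondecreasing in $f$. If no partition of $S\in\Sc$ into members of $\Sc$ has total value less than $f(S)$, then $\bar f(S)=f(S)$.
\end{lemma}
\begin{proof}
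Partitions of disjoint sets combine into a partition of their union, which gives subadditivity. The trivial partition gives $\bar f\le f\le\Lambda$, and monotonicity in $f$ is clear. A partition with a part outside $\Sc$ has total value at least $\Lambda\ge f(S)$.
\end{proof}

\subsection{Player-centered incomplete games}

An \emph{incomplete game} is a function $v$ on a family $\K$ of coalitions, with $\emptyset\in\K$ and $v(\emptyset)=0$. An \emph{extension} is a game that agrees with $v$ on $\K$. As in~\cite{CG}, for $n$ players we write $S^n(v)$ for the polyhedron of superadditive extensions, and $S^n_+(v)$ for the polyhedron of those that are also monotonic.

Our player-centered games have player set $N\cup i$, where $i\notin N$, and $\K=\{S\cup i\mid S\subseteq N\}\cup\{\emptyset\}$. The unknown coalitions are thus the nonempty subsets of $N$.

\begin{lemma}\label{lem:centered}
Let $\ell\in\Rc^n$ and $\kappa\ge0$, and let $v(S\cup i)=\kappa(|S|+1)-\ell(S)$ for $S\subseteq N$. Write an extension of $v$ as $w(S)=\kappa|S|-u(S)$ for $S\subseteq N$. Then $w$ is superadditive if and only if $u\in\Rc^n$ and $u\ge\ell$. If in addition $u\le\kappa$, then $w$ is monotonic.
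\end{lemma}
\begin{proof}
The inequalities not involving $i$ say that $u$ is subadditive. The others say that $u(S)\ge\ell(S\sqcup T)-\ell(T)$. As $\ell$ is subadditive, the strongest of these is the one with $T=\emptyset$. If $u\le\kappa$, then $w$ is nonnegative on singletons.
\end{proof}

Taking $\kappa=0$ and $\ell=0$, we see that the common recession cone $S^{n+1}(\K,0)$ of all the sets $S^{n+1}(v)$ is $-\Rc^n$. In particular these sets are pointed. The numbers $1,4,22,3120$ computed in~\cite{CG} are $\rho(\Rc^1),\dots,\rho(\Rc^4)$.

\subsection{Outer coalitions}

The \emph{depth} of a nonempty coalition $S\subseteq N$ is $\min(|S|,n-|S|)$. We call $S$ \emph{outer} if its depth is at most $q$, and \emph{inner} otherwise. By~\eqref{eq:binom}, for every integer $j$,
\begin{equation}\label{eq:depth}
\#\{S\mid\operatorname{depth}S=q+j\}\le2^{j+1}b_n,\qquad
\#\{S\mid\operatorname{depth}S\le q+j\}\le2^{j+2}b_n.
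\end{equation}
In particular, the set $L$ of outer coalitions has at most $4b_n$ members.

Let $e_S$ be the unit vector of $S$. A \emph{triple row} is a vector $e_A+e_B-e_{A\sqcup B}$ with $A,B$ nonempty. One of $A$, $B$ and $N\setminus(A\cup B)$ has at most $q$ elements. Therefore every triple row has at most two nonzero inner entries.

\section{The number of extreme games}\label{sec:count}

The lower bound in this section follows the idea by which Avis~\cite{Avis} obtained extreme metrics from graphs. The upper bound is an analogue of a bound of Graham, Yao and Yao~\cite{GYY} for the metric cone. We prove it by a standard comparison of volumes, as used for instance in~\cite{FKR}.

\begin{theorem}\label{thm:count}
As $n\to\infty$,
\[
(1-o(1))\,2^n\le\log_2\rho(\Zc^n)\le\log_2\rho(\Rc^n)\le2\cdot2^n+O(nb_n).
\]
\end{theorem}
\begin{proof}
The middle inequality is part of Lemma~\ref{lem:cones}.

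\emph{Upper bound.} Let $d=2^n-1$. The cone $\Rc^n$ is pointed, and it has dimension $d$ because the all-ones vector is an interior point. Its extreme rays correspond to the facets of the dual cone, which is generated by the unit vectors and the triple rows. Triangulate the dual cone using these generators, and let $\nu$ be the number of $d$-dimensional simplicial cones. Each facet of the dual cone contains a facet of one of them, so $\rho(\Rc^n)\le d\nu$.

The origin and the generators of a simplicial cone span a lattice simplex, whose volume is at least $1/d!$. These $\nu$ simplices have disjoint interiors. With $\eta=2^{-n}$, they all lie in
\[
\Bigl\{y\in\R^d\Bigm|\sum_{S\notin L}|y_S|+\eta\sum_{S\in L}|y_S|\le2+\eta\Bigr\},
\]
because every generator has at most two nonzero inner entries. This body has volume $(4+2\eta)^d\eta^{-|L|}/d!$. Hence $\nu\le2\cdot4^d\cdot2^{4nb_n}$.

\emph{Lower bound.} Let $k=\lfloor n/5\rfloor\ge1$. Put $u(S)=1$ for $1\le|S|\le2k$ and $u(S)=2$ for $|S|\ge3k$. On the remaining $(1-o(1))2^n$ coalitions, choose $u(S)\in\{1,2\}$ arbitrarily. Every such $u$ belongs to $\Rc^n$. We show that different choices give different extreme rays of $\Zc^n$.

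Write $\pi(u)$ as a sum of generators of extreme rays of $\Zc^n$, and let $-x$ be one of the summands. Then $x(A)+x(B)=x(A\sqcup B)$ whenever the same equality holds for $u$. We claim that there are an additive game $\alpha$ and a number $\lambda$ with
\begin{equation}\label{eq:rigid}
x(S)=\alpha(S)+\lambda u(S)\qquad\text{for }k\le|S|\le4k.
\end{equation}

Fix $j\in N$. Let $A,B\subseteq N\setminus j$ be disjoint, with sizes in $[k,2k-1]$ and $|A|+|B|\ge3k-1$. Splitting $A\cup B\cup j$ in two ways gives
\[
x(A\cup j)-x(A)=x(B\cup j)-x(B).
\]
Every such $A$ is disjoint from a $(2k-1)$-subset of $N\setminus j$. Two $(2k-1)$-subsets that differ by one exchange are both disjoint from a third. So $x(A\cup j)-x(A)$ is a constant $\alpha(j)$ for all $A\subseteq N\setminus j$ with $k\le|A|<2k$. It follows that $x-\alpha$ is a constant $\lambda$ on coalitions with sizes in $[k,2k]$, which we call small.

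Let $2k<|S|\le4k$. If $u(S)=2$, split $S$ into two small coalitions to get $(x-\alpha)(S)=2\lambda$. If $u(S)=1$, add a disjoint $k$-set. The union has size in $[3k,4k]$, so $(x-\alpha)(S)=2\lambda-\lambda$. This proves~\eqref{eq:rigid}.

For disjoint $k$-sets $A,B$ we have $\lambda=x(A)+x(B)-x(A\cup B)$. The numbers $\lambda$ of the summands therefore add up to $1$, and some summand has $\lambda>0$. Its values on small coalitions determine $\alpha$ and $\lambda$. By~\eqref{eq:rigid}, its ray then determines $u$.
\end{proof}

\section{The size of extreme games}\label{sec:size}

\subsection{An upper bound}

Call a matrix \emph{thin} if its entries are $0$ or $\pm1$ and each row has at most two nonzero entries. The first part of the following lemma is the classical half-integrality of such matrices.

\begin{lemma}\label{lem:thin}
If $G$ is thin, square and nonsingular, then $2G^{-1}$ is integral. Moreover, any given column of $G$ can be deleted together with a suitable row so that the remaining determinant is at least $|\det G|/2$ in absolute value.
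\end{lemma}
\begin{proof}
Consider $Gx=\beta$ with $\beta$ integral, and join two variables when they occur in the same row. Each component has as many rows as variables, so it consists of a spanning tree and one more row. The tree expresses every variable of the component as $\pm x_0$ plus an integer. The last row then says that $x_0$ or $2x_0$ is an integer. This proves the first claim.

The row of $G^{-1}$ that corresponds to the given column has a nonzero entry, which is at least $1/2$ in absolute value. That entry is a cofactor divided by $\det G$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every extreme ray of $\Zc^n$ or $\Rc^n$ has height at most $2^{70b_n}$. If $v$ is any incomplete game on $n$ players with integer worths, then every extreme point of $S^n(v)$ or $S^n_+(v)$ has denominator at most $2^{70b_n}$. If moreover all outer coalitions are known, the denominator is at most $2$.
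\end{theorem}
\begin{proof}
If all outer coalitions are known, substituting the known worths leaves a thin system, and Lemma~\ref{lem:thin} applies.

In general, an extreme point solves a nonsingular system $Mx=\beta$ with $\beta$ integral, in which each row is a triple row or a row of a thin matrix. So does the generator of an extreme ray whose largest entry is $1$, and its denominator is the height of the ray. It suffices to bound the denominator of such an $x$.

\emph{Marking.} In each triple row $e_A+e_B-e_{A\cup B}$, choose a smallest set among $A$, $B$ and $N\setminus(A\cup B)$. Mark the entry of $A$, $B$ or $A\cup B$ accordingly. Marked entries lie in outer columns. Let $\mu_S$ be the number of marks in column $S$, and let $\Gamma=\prod_{S\in L}(1+\mu_S)$.

If a row is marked at depth $q-s$, each of its three sets has at most $n-2(q-s)\le q+2s+2$ elements. The row is thus supported on coalitions of depth at most $q+2s+2$. The rows of $M$ are linearly independent, so by~\eqref{eq:depth} at most $16\cdot4^sb_n$ of them are marked at depth $q-s$. There are at most $2^{1-s}b_n$ columns of this depth, and for each of them we use $1+\mu_S\le8^s\exp(\mu_S/8^s)$. This gives
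\begin{equation}\label{eq:gamma}
\log_2\Gamma\le b_n\sum_{s\ge0}\bigl(3s\,2^{1-s}+16\cdot2^{-s}\log_2e\bigr)<59\,b_n.
\end{equation}

\emph{The determinant.} Let $G$ be the thin matrix obtained from $M$ by replacing the marked entries by zeros. The inner columns of $M$ and $G$ coincide and are linearly independent. Let $\Delta>0$ be the largest absolute value of a minor that uses exactly these columns, with $\Delta=1$ if there are none.

Each outer column $S$ of $M$ is the sum of the same column of $G$ and $\mu_S$ signed unit vectors. By multilinearity, $\det M$ is a sum of $\Gamma$ terms. Up to sign, each nonzero term is a minor of $G$ that uses all inner columns and some outer ones. Deleting the outer ones by Lemma~\ref{lem:thin} shows that the term is at most $2^{|L|}\Delta$ in absolute value. Hence $|\det M|\le2^{|L|}\Gamma\Delta$.

\emph{Elimination.} Order the rows and columns so that
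\[
M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix},\qquad x=\begin{pmatrix}x_1\\x_2\end{pmatrix},\qquad\beta=\begin{pmatrix}\beta_1\\\beta_2\end{pmatrix},
\]
where $x_1$ collects the inner coordinates and $|\det M_{11}|=\Delta$. Since $M_{11}$ is thin, the matrix $E=2(M_{22}-M_{21}M_{11}^{-1}M_{12})$ is integral, and
\[
D\coloneqq|\det E|=2^{|L|}|\det M|/\Delta\le4^{|L|}\Gamma.
\]
The vector $Ex_2=2\beta_2-2M_{21}M_{11}^{-1}\beta_1$ is integral, so $Dx_2$ is integral. From $x_1=M_{11}^{-1}(\beta_1-M_{12}x_2)$ we see that $2Dx_1$ is integral. By~\eqref{eq:gamma}, $\log_2(2D)\le1+8b_n+59b_n\le70b_n$.
\end{proof}

\subsection{Networks of coalitions}\label{sec:networks}

For the converse we need $\Omega(b_n)$ inequalities that can be tight at the same time, each performing one addition. We also need to pass the result of an addition to the inputs of other additions. Every auxiliary player costs a constant factor in $b_n$, so we may use only a bounded number of them.

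Let $z$ be a large integer and let $W$ be a set of $m=60z$ players. Split it as $W=V\sqcup Z$ with $|V|=58z$ and $|Z|=2z$.

The first lemma is the hashing of~\cite{CW}; see also~\cite{KSS}. The usual version restricts the hash values to a set without three-term progressions, which loses more than a constant factor. We keep the progressions, and later neutralise them by convexity. This idea comes from Strassen's degenerations~\cite{Strassen} and from the border sum-free sets of~\cite{Blasiak}.

\begin{lemma}\label{lem:triples}
There are at least $b_m/48$ partitions $(A_t,B_t,C_t)$ of $W$ into three equal parts, and integers $0\le h_t<6\cdot2^{40z}$, with the following properties. The sets $A_t$ are pairwise distinct, and so are the $B_t$ and the $C_t$. Moreover, with $U_t=A_t\cup B_t$, the equality $A_r\sqcup B_s=U_t$ implies that either $r=s=t$, or
\begin{equation}\label{eq:progression}
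h_r+h_s=2h_t\quad\text{and}\quad h_r\ne h_s.
\end{equation}
\end{lemma}
\begin{proof}
Let $J=\binom{40z}{20z}$, so that there are $b_mJ$ ordered partitions into three equal parts. Take a prime $p$ with $6J\le p\le12J$. Choose $c_1$, $c_2$ and $y_j$ $(j\in W)$ independently and uniformly modulo $p$, and let $y(S)=\sum_{j\in S}y_j$. \emph{Select} $(A,B,C)$ if $y(A)+c_1$ and $y(B)+c_2$ have the same residue $h$, and $0\le h\le(p-1)/2$. This event has probability at least $1/(2p)$ and is independent of $y$.

Fewer than $3J$ other partitions $(A',B',C')$ satisfy $A'=A$, $B'=B$ or $C'=C$. If both partitions are selected, they have the same $h$, so $y(A')\equiv y(A)$ and $y(B')\equiv y(B)$. At least one of these congruences is nontrivial, and it has probability $1/p$. Thus, with probability at least $1/(4p)$, the partition $(A,B,C)$ is selected and none of these others is.

For some outcome, at least $b_mJ/(4p)\ge b_m/48$ partitions have this property. Keep them, with their residues $h_t$. If $A_r\sqcup B_s=U_t$, then $h_r+h_s\equiv2h_t$. Both sides lie in $[0,p-1]$, so they are equal. If $h_r=h_s$, then $(A_r,B_s,C_t)$ is selected, and it must coincide with each of the partitions $r$, $s$ and $t$.
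\end{proof}

A worth will be passed from a set $X$ to a set $Y$ by making both splittings $X\sqcup(Y\setminus X)$ and $Y\sqcup(X\setminus Y)$ of $X\cup Y$ tight. The next definition lets many such transfers take place without interfering.

\begin{definition}
Let $\X,\Y\subseteq2^W$. A bijection $\X\to\Y$ is \emph{clean} if for all $X,X',X''\in\X$, with images $Y,Y',Y''$,
\begin{align}
X\cup Y=X'\sqcup(Y''\setminus X'')&\implies X'=X,\label{eq:clean1}\\
X\cup Y=Y'\sqcup(X''\setminus Y'')&\implies Y'=Y.\label{eq:clean2}
\end{align}
\end{definition}

Inverses and restrictions of clean bijections are clean. We first move our sets out of $Z$, so that $Z$ becomes available as working space.

\begin{lemma}\label{lem:escape}
For large $z$, one can keep at least one eighth of the partitions of Lemma~\ref{lem:triples} so that each of the families $\A=\{A_t\}$, $\B=\{B_t\}$ and $\Uc=\{U_t\}$ has a clean bijection onto a family of subsets of $V$.
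\end{lemma}
\begin{proof}
A \emph{block} is a $4z$-subset of $V$. Let $A\subseteq W$ have size $20z$, and let $\zeta=A\cap Z$. A uniformly random block is disjoint from $A$ with probability
\[
p_\zeta=\binom{38z+|\zeta|}{4z}\Big/\binom{58z}{4z}.
\]
Form a list of independent random blocks which contains, for every $\zeta\subseteq Z$, exactly $\lceil1/p_\zeta\rceil$ entries of \emph{colour} $\zeta$. Call $A$ \emph{good} if some entry $D_A$ of colour $A\cap Z$ is disjoint from $A$ and is the only entry contained in $A\cup D_A$.

With probability at least $1-1/e$, some entry of the right colour is disjoint from $A$. The expected number of such entries is at most $2$. Given one of them, say $D$, the expected number of other entries contained in $A\cup D$ is at most
\[
2^{2z+1}\frac{\binom{58z}{4z}}{\binom{38z}{4z}}\cdot\frac{\binom{24z}{4z}}{\binom{58z}{4z}}
\le2\bigl(4(24/38)^4\bigr)^z\le2\cdot0.64^z.
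\]
So $A$ is good with probability at least $1-1/e-4\cdot0.64^z\ge1/2$. Use three independent lists for the sets $A_t$, $B_t$ and $C_t$. For some outcome, all three parts are good in at least one eighth of the partitions. We keep these.

For good $A$, put $A^*=(A\cap V)\cup D_A$. The only entry of the list inside $A^*$ is $D_A$, and its colour is $A\cap Z$. Hence $A^*$ determines $A$.

We check that $A\mapsto A^*$ is clean. If $A\cup D_A=A'\sqcup D_{A''}$, then $D_{A''}=D_A$ by goodness, so $A'=A$. If $A\cup D_A=A'^*\sqcup(A''\cap Z)$, then intersecting with $V$ gives $A'^*=A^*$. The family $\B$ is treated in the same way.

For $U=W\setminus C$, use the injective map $U\mapsto V\setminus C^*$, which removes $(U\cap Z)\cup D_C$ from $U$. The image is a subset of $U$, so~\eqref{eq:clean1} is trivial. For~\eqref{eq:clean2}, suppose that
\[
U=(V\setminus C'^*)\sqcup\bigl((U''\cap Z)\cup D_{C''}\bigr).
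\]
Then $D_{C''}\subseteq C'^*$, so $D_{C''}$ and $D_{C'}$ are the same entry and have the same colour. The right-hand side is therefore $U'$, and $U'=U$.
\end{proof}

We use the rearrangeability theorem for switching networks~\cite{Benes}, which follows from K\H{o}nig's edge-colouring theorem. It states that every permutation of a product of $r$ finite sets is a composition of $2r-1$ permutations, each of which alters only one fixed coordinate.

\begin{lemma}\label{lem:routing}
Let $\X\subseteq2^V$.
\begin{enumerate}
\item For any map $\chi\colon\X\to2^Z$, the map $X\mapsto X\cup\chi(X)$ is a clean bijection onto its image.
\item Every bijection from $\X$ onto a family of subsets of $V$ is a composition of $230$ clean bijections between families of subsets of $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the first part, intersecting with $V$ gives injectivity and~\eqref{eq:clean1}, while~\eqref{eq:clean2} is trivial.

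For the second part, extend the bijection to a permutation of $2^V$, and split $V$ into $58$ pieces of size $z$. The permutation is a composition of $115$ permutations, each of which alters sets only inside one piece. It suffices to write one such map $X\mapsto Y$, acting inside a piece $I$, as a composition of two clean bijections.

Identify $Z$ with two copies of $I$, and let $\chi(X)\subseteq Z$ record the pair $(X\cap I,Y\cap I)$. The map $X\mapsto X\cup\chi(X)$ is clean by the first part. Consider the map $X\cup\chi(X)\mapsto Y$. If
\[
X\cup Y\cup\chi(X)=(X'\cup\chi(X'))\sqcup(Y''\setminus X''),
\]
then $\chi(X')=\chi(X)$, so $X'$ and $X$ agree on $I$. They also agree outside $I$, because $Y''\setminus X''\subseteq I$. This gives~\eqref{eq:clean1}. If
\[
X\cup Y\cup\chi(X)=Y'\sqcup\bigl((X''\setminus Y'')\cup\chi(X'')\bigr),
\]
then $\chi(X'')=\chi(X)$. Hence $X''\setminus Y''=X\setminus Y$, and $Y'=Y$.
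\end{proof}

Fix $k$ of the partitions given by Lemma~\ref{lem:escape}, where $1\le k\le b_m/384$. Number them so that $h_1\le\dots\le h_k$, and restrict $\A$, $\B$ and $\Uc$ to them.

\begin{definition}
A \emph{network} is a list of families $\X_1=\A$, $\X_2=\B$, $\X_3=\Uc$, $\X_4,\X_5,\ldots\subseteq2^W$, together with a set of links. A \emph{link} consists of two distinct indices $j,l$, not both at most $3$, and some of the pairs $(X,Y)$ of a clean bijection $\X_j\to\X_l$.
\end{definition}

To turn a network into a family of coalitions, we add auxiliary players outside $W$. Four of them are called $1,2,3,4$, and we put
\[
\tau_1=\{1,2\},\qquad\tau_2=\{3,4\},\qquad\tau_3=\{1,3\}.
\]
For every $j\ge4$, the set $\tau_j$ consists of two new players. Every link $e$ gives one more player, also denoted by $e$. The family $\Sc$ consists of the following coalitions:
\begin{itemize}
\item the \emph{nodes} $[X]_j\coloneqq X\cup\tau_j$, for $X\in\X_j$;
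\item the \emph{sums} $\Sigma_t\coloneqq U_t\cup\{1,2,3,4\}$;
\item a \emph{junction} $J\coloneqq[X]_j\cup[Y]_l\cup e$ for each pair $(X,Y)$ of each link $e$ with indices $j,l$;
\item the \emph{connectors}, namely $\{2,4\}$ and the sets $J\setminus[X]_j$ and $J\setminus[Y]_l$ for each junction as above.
\end{itemize}
By~\eqref{eq:clean1}, different pairs give different junctions. Different junctions of one link may share a connector. The \emph{basic splittings} are
\[
\Sigma_t=[A_t]_1\sqcup[B_t]_2=[U_t]_3\sqcup\{2,4\},\qquad
J=[X]_j\sqcup(J\setminus[X]_j)=[Y]_l\sqcup(J\setminus[Y]_l).
\]

\begin{lemma}\label{lem:splittings}
A partition of a member of $\Sc$ into two or more members of $\Sc$ is either basic, or has the form $\Sigma_t=[A_r]_1\sqcup[B_s]_2$ with $r,s,t$ satisfying~\eqref{eq:progression}.
\end{lemma}
\begin{proof}
Nodes and $\{2,4\}$ contain two auxiliary players, the other connectors three, sums four and junctions five. So only sums and junctions can be partitioned, and only into two parts.

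For a sum, the auxiliary players split as $\{1,3\},\{2,4\}$ or as $\{1,2\},\{3,4\}$. The first case is basic, and the second is covered by Lemma~\ref{lem:triples}.

For the junction of a pair $(X,Y)$ of a link $e$, the part containing $e$ is a connector of that link. By symmetry, we may assume it is $(Y''\setminus X'')\cup\tau_l\cup e$. The other part is then a node $[X']_j$, and~\eqref{eq:clean1} gives $X'=X$.
\end{proof}

The networks used below have a bounded number of families and links. They therefore need at most $n_0$ auxiliary players, for an absolute constant $n_0$. Given $n$, we let $m$ be the largest multiple of $60$ not exceeding $n-n_0$, and we take $W$ and the auxiliary players inside $N$. By~\eqref{eq:binom}, $b_m\ge3^{-n_0-60}b_n$.

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
As $n\to\infty$, both $\log_2H(\Rc^n)$ and $\log_2H(\Zc^n)$ are $\Theta(b_n)$. Moreover, for large $n$ there is a player-centered game $v$ on $n+1$ players, with $v(S)\in\{2|S|-1,2|S|\}$ for all $S\in\K$, such that each of $S^{n+1}(v)$ and $S^{n+1}_+(v)$ has an extreme point with denominator $2^{\Theta(b_n)}$.
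\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, let $k=\lfloor b_m/384\rfloor=\Omega(b_n)$.

Consider the bijections $U_t\mapsto A_{t+1}$ and $U_t\mapsto B_{t+1}$, with indices modulo $k$. By Lemmas~\ref{lem:escape} and~\ref{lem:routing}, each is a composition of $232$ clean bijections. Form a network from all their intermediate families, with one link for each clean bijection. In the links, keep only the pairs on the trajectories that start at $U_1,\dots,U_{k-1}$.

Define $f$ on $\Sc$ as follows. Connectors get $0$. The nodes $[A_t]_1$ and $[B_t]_2$ get $2^t$. The sum $\Sigma_t$ and the node $[U_t]_3$ get $2^{t+1}$, as do all intermediate nodes and junctions on the two trajectories starting at $U_t$.

All basic splittings are then tight. If~\eqref{eq:progression} holds, then $\max(h_r,h_s)>h_t$. Hence $\max(r,s)>t$ and $2^r+2^s\ge2^{t+1}$. By Lemmas~\ref{lem:closure} and~\ref{lem:splittings}, with $\Lambda=2^{k+1}$, the game $\bar f\in\Rc^n$ extends $f$.

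Let $F$ be the face of $\Rc^n$ on which all connectors have worth $0$ and all basic splittings are tight. For $u\in F$ and $t<k$,
\[
u([A_{t+1}]_1)=u([B_{t+1}]_2)=u([U_t]_3)=u([A_t]_1)+u([B_t]_2).
\]
With $P=[A_2]_1$ and $Q=[A_k]_1$, it follows that
\begin{equation}\label{eq:ratio}
u(Q)=2^{k-2}u(P)\qquad\text{for all }u\in F.
\end{equation}
Since $\bar f\in F$ and $\bar f(P)>0$, some extreme ray of $F$ is positive at $P$. It is an extreme ray of $\Rc^n$ of height at least $2^{k-2}$. The bound for $\Zc^n$ now follows from Lemma~\ref{lem:cones} and~\eqref{eq:binom}.

For the last assertion, let $\ell$ be $1$ on the nonempty subsets of $Q$ and $0$ elsewhere. Then $\ell\in\Rc^n$. Let $v$ be the game of Lemma~\ref{lem:centered} with $\kappa=2$.

The game $u^*=2^{-k}\bar f$ satisfies $u^*\le2$ and $u^*(Q)=1$. No proper subset of $Q$ belongs to $\Sc$, so $u^*=2$ on the nonempty proper subsets of $Q$. Hence $u^*\ge\ell$, and $u^*$ gives an element of $S^{n+1}_+(v)$.

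The conditions $u\in F$ and $u(Q)=\ell(Q)$ thus define a nonempty face of each of the two pointed polyhedra. By~\eqref{eq:ratio}, an extreme point $w$ of this face has $w(P)=2|P|-2^{2-k}$.
\end{proof}

\section{Faces of the set of superadditive extensions}\label{sec:faces}

The network above performs repeated doubling. We now show that the additions can be connected in an arbitrary pattern, at the cost of only a constant factor.

\begin{definition}\label{def:addition}
An \emph{addition polytope of size $k$} is a nonempty set of the form
\[
\Pi=\{x\in\R^d\mid x\ge0,\ x_1=1,\ x_{\alpha_t}+x_{\beta_t}=x_{\gamma_t}\text{ for }t=1,\dots,k\}
\]
that is contained in $[0,1]^d$, where every variable occurs in one of the $k$ additions.
\end{definition}

Every nonempty rational polytope in a unit cube is a coordinate projection of an addition polytope. Indeed, write each of its inequalities with nonnegative integer coefficients on both sides, using $x_1$ for the constants, and divide by a large power of two. Both sides can then be computed within $[0,1]$ by halvings $y+y=x$ and additions. A slack variable expresses the inequality.

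\begin{theorem}\label{thm:universal}
There is a constant $c>0$ such that the following holds for large $n$. Let $\Pi\subseteq[0,1]^d$ be an addition polytope of size $k\le cb_n$. Then there are a player-centered game $v$ on $n+1$ players with integer worths in $[0,(n+1)4^n]$, a face $F$ of $S^{n+1}(v)$, coalitions $P_1,\dots,P_d$ and integers $y_1,\dots,y_d$ such that
\begin{equation}\label{eq:represent}
\Pi=\{(y_1-w(P_1),\dots,y_d-w(P_d))\mid w\in F\}.
\end{equation}
Conversely, for every $k>210\,b_n$, some addition polytope of size $k$ has no representation~\eqref{eq:represent} by a player-centered game on $n+1$ players with integer worths of any magnitude. Both statements also hold for $S^{n+1}_+(v)$.
\end{theorem}
\begin{proof}
For the converse, take the equations $x_{t+1}+x_{t+1}=x_t$, which force $x_{k+1}=2^{-k}$. An extreme point of $F$ would have denominator at least $2^k$. By Theorem~\ref{thm:upper}, this requires $k\le70b_{n+1}\le210b_n$.

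For the direct statement, choose $c$ so that $cb_n\le b_m/384$, and fix $k$ partitions as in Section~\ref{sec:networks}. The \emph{terminals} are the nodes $[A_t]_1$, $[B_t]_2$ and $[U_t]_3$. To them we assign, in this order, the variables $x_{\alpha_t},x_{\beta_t},x_{\gamma_t}$ and the \emph{offsets} $h_t^2,h_t^2,2h_t^2$. For a terminal $\omega$, write $x_\omega$ for its variable and $o_\omega$ for its offset. For large $z$, all offsets are less than $\Lambda\coloneqq2^{82z}\le4^n$. Each of them therefore has $41$ digits in base $2^{2z}$, and we identify digits with subsets of $Z$.

We build a network in two stages. At the same time we define a function $f_x\colon\Sc\to[0,\Lambda]$ for every $x\in[0,1]^d$. A terminal $\omega$ gets the value $o_\omega+x_\omega$, and $\Sigma_t$ gets the value of $[U_t]_3$. Each junction gets the value of the node that precedes it on its trajectory. Unless stated otherwise, connectors get $0$, and a new node gets the value of its predecessor.

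\emph{Stage 1: removing the offsets.} Link each of $\A$, $\B$ and $\Uc$ to a family of subsets of $V$ by Lemma~\ref{lem:escape}. Then, for $r=0,\dots,40$, append two links
\[
X\longmapsto X\cup\chi_r(X)\longmapsto X,
\]
each leading to a new entry of the list of families. Here $\chi_r(X)\subseteq Z$ is the $r$-th digit of the offset of the terminal from which $X$ originates. These maps are clean by Lemma~\ref{lem:routing}.

In the second of the two links, the connector complementary to the new node meets $W$ in $\chi_r(X)$. Give it the value of this digit times $2^{2zr}$, and lower the value of the new node by the same amount. This is well defined, because the connector determines the digit. After all these steps, the trajectory of $\omega$ ends at a node $\omega^\circ$ with value $x_\omega$. The nodes $\omega^\circ$ come from three families of subsets of $V$, which we call final.

\emph{Stage 2: identifying equal variables.} Choose a permutation $\sigma$ of the terminals whose cycles are the sets of terminals with the same variable. For each of the nine ordered pairs of final families, the rule $\omega^\circ\mapsto\sigma(\omega)^\circ$ gives a partial injection from the first family to the second. Extend it to a bijection, and decompose that bijection by Lemma~\ref{lem:routing}. Add the intermediate families and links, keeping only the pairs on trajectories of the partial injection. Intermediate nodes on the other trajectories get the value $0$.

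\emph{The game.} Let $x\in\Pi$. By construction, all basic splittings are tight for $f_x$. If~\eqref{eq:progression} holds, then $h_r-h_s$ is even and nonzero, so
\[
f_x([A_r]_1)+f_x([B_s]_2)-f_x(\Sigma_t)\ge h_r^2+h_s^2-2h_t^2-1=\tfrac12(h_r-h_s)^2-1>0.
\]
By Lemmas~\ref{lem:closure} and~\ref{lem:splittings}, the game $u_x\coloneqq\bar f_x\in\Rc^n$ extends $f_x$, and $u_x\le\Lambda$.

Let $x^0=(1,0,\dots,0)$, which need not belong to $\Pi$, and put $\ell\coloneqq\bar f_{x^0}$. This is an integer game in $\Rc^n$. It agrees with $f_{x^0}$ on nodes and connectors, since these have no nontrivial partition into members of $\Sc$. Each value of $f_x$ is either a constant or a constant plus one coordinate of $x$. Hence $f_x\ge f_{x^0}$ and $u_x\ge\ell$ for all $x\in\Pi$.

Let $v$ be the game of Lemma~\ref{lem:centered} for this $\ell$ and $\kappa=\Lambda$. Its worths lie in the required range, and every $u_x$ with $x\in\Pi$ gives an element of $S^{n+1}_+(v)$.

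\emph{The face.} For each $j$, choose a terminal $P_j$ with variable $x_j$. In either $S^{n+1}(v)$ or $S^{n+1}_+(v)$, let $F$ be the face on which all basic splittings are tight, and $u=\ell$ on all connectors and on $P_1$. For every $x\in\Pi$, it contains the extension given by $u_x$, and $u_x(P_j)-o_{P_j}=x_j$.

Conversely, let $u$ correspond to a point of $F$, and put $\xi_\omega=u(\omega)-o_\omega$ for each terminal $\omega$. Since $u\ge\ell$, we have $\xi_\omega\ge0$, and the condition on $P_1$ gives $\xi_{P_1}=1$. The splittings of Stage~1 give $u(\omega^\circ)=\xi_\omega$. Those of Stage~2 give $\xi_\omega=\xi_{\sigma(\omega)}$. So $\xi_\omega$ depends only on the variable of $\omega$, and defines a vector $x\in\R^d$. The two basic splittings of $\Sigma_t$ give $x_{\alpha_t}+x_{\beta_t}=x_{\gamma_t}$, as the offsets cancel. Thus $x\in\Pi$.

Since $w(P_j)=\Lambda|P_j|-u(P_j)$, equation~\eqref{eq:represent} holds with $y_j=\Lambda|P_j|-o_{P_j}$.
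\end{proof}

\section{Conclusions}

The extreme positive and monotonic extensions of a player-centered game come from explicit combinatorial rules~\cite{CG}. A description of the extreme superadditive extensions must be of a different kind, since it has to account for the vertices of all addition polytopes of size $cb_n$. This complexity is confined to the outer coalitions. Once their worths are known, integer data give half-integral extreme extensions.

Our results are asymptotic, and the constants in the lower bounds of Theorems~\ref{thm:lower} and~\ref{thm:universal} are very small. They do not give the next term of the sequence $1,4,22,3120$. Theorem~\ref{thm:count} leaves a factor of two in the exponent, and we do not know whether $2^{-n}\log_2\rho(\Rc^n)$ converges. It also remains open how much of this complexity is visible in the set of Shapley values of all superadditive extensions.

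\end{document}
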